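# Sharp Limits for Misspecified Kernelized Bandit Optimization with Product Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

For product kernels with monotone spectra in dimension $m$, Maran and Szepesvári (2026) showed that kernel ridge regression (KRR) with ridge $\tau$ amplifies a misspecification $\varepsilon$ by at most $\log^{2m-1}(1/\tau)$. We determine how far this can be improved. For KRR, the exact worst-case exponent is $(3m-1)/2$. For arbitrary offline algorithms that keep the optimal statistical error, it is $m-1$, and this exponent is achievable for every coordinatewise monotone spectrum.

Our main result gives the offline minimax simple regret of every periodic tensor Matérn kernel, up to constants, at every misspecification level. When $\varepsilon$ equals the well-specified rate and all coordinates are equally smooth, the regret after $n$ samples has order $\varepsilon(\log n/\log\log n)^{m-1}$. When one coordinate is rougher than all the others, it has order $\varepsilon\log\log n$. Adaptive sampling does not remove these factors. In particular, no tensor Matérn kernel with $m\ge2$ admits cumulative regret $\widetilde{\mathcal O}(\sqrt{\gamma_n n})+\mathcal O(n\varepsilon)$, where $\gamma_n$ is the maximum information gain.

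## 1 Introduction

A learner who maximizes a function with the help of a kernel usually faces a target that is only close to the kernel's function space. If the uniform distance is $\varepsilon$, some multiple of $\varepsilon$ must appear in the regret. For a worst-case family of $d$ features the multiple is about $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020). The general bound for kernels replaces $d$ by the information gain (Bogunovic and Krause, 2021).

Maran and Szepesvári (2026), henceforth MS, showed that spectral structure can reduce this factor greatly. They measure it by the Lebesgue constant of KRR, which they bound by $\log^{2m-1}(e+1/\tau)$ for monotone product kernels. Their lower bound concerns KRR with a lacunary spectrum. It does not tell whether the exponent $2m-1$ is correct, or whether another algorithm could avoid the logarithms. We settle both questions.

- **Ridge regression.** The Lebesgue constant is controlled by the square root of the mixed variation of the spectral filter, whereas the bound of MS is linear in it. This lowers the exponent to $(3m-1)/2$. One fixed kernel attains the new bound for all small $\tau$, and the loss appears in the finite-sample regret.
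- **Arbitrary algorithms.** A product space contains many thin bumps of different shapes with a common center. A small perturbation erases their sum everywhere except where several bumps overlap, leaving a tall peak that is hard to find. A filter that groups frequency blocks of similar shape gives a matching upper bound.

Table 1 lists the resulting factors. Several ingredients come from the approximation theory of hyperbolic crosses, and Appendix A says which.

**Table 1.** The factor multiplying $\varepsilon$. The first two rows are worst cases over the kernel class. In the other rows, $p$ is the number of least smooth coordinates, and the statistical term may exceed its optimal order by a factor $D$, which is at least a large constant.

| Algorithm | Kernels | Previous bound (MS) | This work |
|---|---|---|---|
| KRR | Monotone product | $\mathcal O(\log^{2m-1}(1/\tau))$ | $\Theta(\log^{(3m-1)/2}(1/\tau))$ |
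| Best offline | Monotone | $\mathcal O(\sqrt{d_{\rm eff}})$ | $\Theta(\log^{m-1}d_{\rm eff})$ |
| Best offline | Tensor Matérn, $p\ge2$ | No lower bound | $\Theta((\log n/\log D)^{p-1})$ |
| Best offline | Tensor Matérn, $p=1<m$ | No lower bound | $\Theta(\log(e+\log n/\log D))$ |
| Any online, $D=\mathrm{polylog}\,n$ | Tensor Matérn, $m\ge2$ | No lower bound | $\Omega((\log n/\log\log n)^{p-1}+\log\log n)$ |

## 2 Problem Definition

We work on the torus $\mathbb T^m=[-\frac12,\frac12)^m$ with Lebesgue measure. After rescaling the domain and the kernel, this is the periodic setting of MS.

**Assumption 2.1.** The kernel is $k(x,y)=\sum_{\xi\in\mathbb Z^m}\mu_\xi e^{2\pi i\xi\cdot(x-y)}$, with $\mu_\xi=\mu_{-\xi}\ge0$ and $\sum_\xi\mu_\xi\le1$.

Its RKHS $\mathcal H$ has norm $\|g\|_{\mathcal H}^2=\sum_\xi|\widehat g(\xi)|^2/\mu_\xi$, and $\|g\|_\infty\le\|g\|_{\mathcal H}$. For $\varepsilon\in[0,1]$, the target belongs to

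$$\mathcal F(\varepsilon)=\{f\in C(\mathbb T^m):\ \|f-f_\star\|_\infty\le\varepsilon\ \text{ for some } f_\star \text{ with } \|f_\star\|_{\mathcal H}\le1\}.$$

The learner observes $y_t=f(x_t)+\eta_t$ for $t=1,\dots,n$, with independent standard Gaussian noise, and then recommends a point $\widehat x$. There are two scenarios.

1. (Offline) The inputs $x_t$ are independent and uniform.
2. (Online) The learner chooses each $x_t$ using past observations.

**Definition 2.2 (Regret).** The simple regret of an algorithm $\mathscr A$ is $r_n^{\mathscr A}(f)=\mathbb E[\max f-f(\widehat x)]$. Its cumulative regret is $R_n^{\mathscr A}(f)=\mathbb E\sum_t(\max f-f(x_t))$. The offline minimax regret is

$$r_n^*(\varepsilon)=\inf_{\mathscr A\text{ offline}}\ \sup_{f\in\mathcal F(\varepsilon)}r_n^{\mathscr A}(f).$$

We compete with the whole torus, so $\log n$ takes the place of the logarithm of the number of competitors in MS.

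**Definition 2.3 (Monotone spectra).** A kernel is *monotone* if $\mu_\xi\ge\mu_{\xi'}$ whenever $|\xi_j|\le|\xi'_j|$ for all $j$. It is a *monotone product* if it is a product of one-dimensional monotone kernels satisfying Assumption 2.1.

**Definition 2.4 (Tensor Matérn type).** A kernel is of *tensor Matérn type* if

$$\mu_\xi\asymp\prod_{j=1}^m(1+|\xi_j|)^{-s_j},\qquad 1<s=s_1=\dots=s_p<s_{p+1}\le\dots\le s_m .$$

The case $p=m$ is allowed. A product of periodic Matérn kernels with smoothness parameters $\nu_j$ has $s_j=2\nu_j+1$.

Implicit constants may depend on the kernel, but not on $n,\tau,\varepsilon$ or the free parameters $D,\ell,N$ below. In $\lesssim_m$ they depend only on $m$. For $u\in\mathbb N_0^m$ we write $|u|=\sum_ju_j$.

## 3 Offline Optimization

### 3.1 The exact exponent for kernel ridge regression

KRR minimizes $\frac1n\sum_t(y_t-g(x_t))^2+\tau\|g\|_{\mathcal H}^2$, and the plug-in algorithm recommends a maximizer of the fit. The population version is $\mathsf P_\tau f=G*f$, where

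$$G(x)=\sum_\xi h_\xi e^{2\pi i\xi\cdot x},\qquad h_\xi=\frac{\mu_\xi}{\tau+\mu_\xi}.$$

The effective dimension is $d_{\rm eff}=d_{\rm eff}(k|\tau)=\sum_\xi h_\xi$. The Lebesgue constant is $\Lambda(\mathsf P_\tau)=\|\mathsf P_\tau\|_{\infty\to\infty}=\|G\|_1$. Let $\Delta$ be the composition of the forward differences in all $m$ coordinates, and let $V(h)=\sum_{\xi\in\mathbb Z^m}|\Delta h_\xi|$.

**Theorem 3.1.** Every kernel satisfying Assumption 2.1 has

$$\Lambda(\mathsf P_\tau)\lesssim_m1+\sqrt{V(h)}\,\log^m(e+d_{\rm eff}).$$

Every monotone product kernel has $\Lambda(\mathsf P_\tau)\lesssim_m\log^{(3m-1)/2}(e+1/\tau)$.

This improves Theorem 3.12 of MS for all $m\ge2$. The next theorem shows that the new exponent is optimal, both for the operator norm and for the regret.

**Theorem 3.2.** For every $m\ge1$ and $s>1$ there are a constant $c>0$ and a monotone product kernel with identical factors, of tensor Matérn type with all $s_j=s$, such that

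$$\Lambda(\mathsf P_\tau)\asymp\log^{(3m-1)/2}(1/\tau)\qquad\text{for all }0<\tau\le c .$$

If also $72\,d_{\rm eff}/\sqrt n\le\varepsilon\Lambda(\mathsf P_\tau)\le c$, then plug-in KRR has simple regret at least $\varepsilon\Lambda(\mathsf P_\tau)/8$ on some $f\in\mathcal F(\varepsilon)$.

For example, take $s>2$, the usual ridge $\tau=1/n$, and $\varepsilon=n^{-a}$ with $0<a<\frac12-\frac1s$. KRR then loses $\Omega(\varepsilon\log^{(3m-1)/2}n)$, while Theorem 3.5 below gives $r_n^*(\varepsilon)\asymp\varepsilon$.

One cannot replace $1/\tau$ by $d_{\rm eff}$ in the second bound of Theorem 3.1, as a standard product kernel shows.

**Proposition 3.3.** For $m\ge2$, the periodic squared exponential kernel $\mu_\xi=c_0e^{-\beta\|\xi\|_2^2}$ satisfies $\Lambda(\mathsf P_\tau)\asymp d_{\rm eff}^{(m-1)/(2m)}$ as $\tau\to0$.

These three results are proved in Appendix B.1.

### 3.2 The exact amplification for arbitrary algorithms

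> **Question.** How much of the amplification is due to KRR, and how much must be paid by every algorithm with a comparable statistical error?

A different filter has a smaller exponent, depends only on the effective dimension, and needs no product structure.

**Theorem 3.4.** Let $k$ be monotone, let $n\ge3$, and put $d_n=e+d_{\rm eff}(k|\frac{\log n}n)$. There is an offline algorithm such that, for all $\varepsilon\in[0,1]$ and $f\in\mathcal F(\varepsilon)$,

$$r_n^{\mathscr A}(f)\lesssim_m\sqrt{\frac{d_n\log n}{n}}+\varepsilon\log^{m-1}d_n .$$

To see that the remaining logarithms are necessary, we compute the minimax regret for kernels of tensor Matérn type. Define

$$\rho_n=\Big(\frac{\log n}{n}\Big)^{\frac{s-1}{2s}}(\log n)^{\frac{p-1}2},\qquad
\Phi(z)=\begin{cases}(1+z)^{p-1},&p\ge2,\\ \log(e+z),&p=1<m,\\ 1,&m=1.\end{cases}$$

**Theorem 3.5 (Minimax regret).** Let $k$ be of tensor Matérn type. For all sufficiently large $n$, uniformly in $\varepsilon\in[0,1]$,

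$$\boxed{\ r_n^*(\varepsilon)\asymp\rho_n+\varepsilon\,\Phi\!\left(\frac{\log n}{\log\big(e+\varepsilon\,\Phi(\log n)/\rho_n\big)}\right).\ }$$

The upper bound is attained by an algorithm that does not know $\varepsilon$. The lower bound holds for algorithms that do.

Take $p=m\ge2$. The well-specified rate $\rho_n$ survives exactly when $\varepsilon\lesssim\rho_n/\log^{m-1}n$. At $\varepsilon=\rho_n$, the regret has order $\varepsilon(\log n/\log\log n)^{m-1}$. It is $\mathcal O(\varepsilon)$ only once $\varepsilon$ exceeds $\rho_n$ by a power of $n$. For $p=1<m$, the well-specified rate is the same as in one dimension, yet at $\varepsilon=\rho_n$ the smoother coordinates cost a factor $\log\log n$.

The theorem can also be read as a trade-off between the two terms of a regret bound.

**Corollary 3.6.** In the setting of Theorem 3.5, let $A_n(D)$ be the least $A\ge0$ such that $r_n^*(\varepsilon)\le D\rho_n+A\varepsilon$ for all $\varepsilon\in[0,1]$. There is a constant $D_0$ such that

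$$A_n(D)\asymp\Phi(\log n/\log D)\qquad\text{for }D_0\le D\le1/(8\rho_n).$$

For $p=m$, inequality (3) below gives $\sqrt{d_n\log n/n}\lesssim\rho_n$ and $\log d_n\lesssim\log n$. Taking $D$ constant shows that the factor $\log^{m-1}d_n$ in Theorem 3.4 is optimal. The proofs are in Appendices B.2 and B.3.

## 4 Online Optimization

The hard targets for Theorem 3.5 vanish outside a small set at an unknown location. Choosing the queries therefore helps little.

**Theorem 4.1.** Let $k$ be of tensor Matérn type, let $n$ be sufficiently large, and let $2\le D\le n^{(s-1)/(2s)}/8$. Suppose that for each $\varepsilon\in[0,1]$ some online algorithm satisfies

$$\sup_{f\in\mathcal F(\varepsilon)}r_n^{\mathscr A}(f)\le Dn^{-\frac{s-1}{2s}}+A\varepsilon .$$

Then $A\gtrsim\Phi(\log n/\log D)$.

Let $\gamma_n$ be the maximum of $\frac12\log\det(I+K)$ over kernel matrices $K$ of $n$ points.

**Corollary 4.2.** Let $k$ be of tensor Matérn type with $m\ge2$, and fix $C>0$. Suppose that for each $\varepsilon\in[0,1]$ some online algorithm has cumulative regret at most $C\sqrt{\gamma_nn}\log^Cn+A\,n\varepsilon$ on $\mathcal F(\varepsilon)$. Then, for large $n$ and with constants depending also on $C$,

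$$A\gtrsim\Big(\frac{\log n}{\log\log n}\Big)^{p-1}\quad\text{if }p\ge2,\qquad A\gtrsim\log\log n\quad\text{if }p=1 .$$

Both results are proved in Appendix C. MS obtain regret $\widetilde{\mathcal O}(\sqrt{\gamma_nn}+n\varepsilon)$ under eigendecay assumptions on subdomains. For tensor Matérn kernels with $m\ge2$, any bound of that form must hide an unbounded factor in front of $n\varepsilon$.

## 5 Conclusions

The exponent $2m-1$ for product kernels splits into three parts. A sharper analysis of KRR removes $m/2$, and a different filter removes another $m/2$. The remaining $m-1$ is intrinsic, and can be reduced only by increasing the statistical error as in Corollary 3.6.

Our results concern periodic kernels in fixed dimension, with uniform inputs in the offline case. For cumulative regret we prove only a lower bound.

## A Related Work

**Misspecification amplification.** The closest work is MS. The idea of using misspecification to erase the small values of a peaked function comes from Du et al. (2020) and Lattimore et al. (2020), who design the features for that purpose. Here the kernel is given. Translated bumps are the usual tool for well-specified lower bounds (Scarlett et al., 2017). Maran and Szepesvári (2025) use de la Vallée Poussin averaging to reduce amplification in linear regression. Our adaptation to $\varepsilon$ is a variant of the method of Lepski (1991).

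**Lebesgue constants.** The dyadic use of Parseval's identity in Theorem 3.1 goes back to Bernstein's theorem on absolutely convergent Fourier series; see Yudin and Yudin (1977) for its use with Lebesgue constants. The exponent $(3m-1)/2$ is known for step hyperbolic partial sums (Belinskii, 1989; see Liflyand, 2006), which suggested the example in Theorem 3.2. We add an upper bound for all monotone product spectra, a fixed kernel that attains it, and the regret lower bound. Dyachenko (1993) studies norms of polynomials with coordinatewise monotone coefficients. Hou and Li (2026) show that bounded oscillations of the eigenvalues can worsen the bias of KRR; our example is monotone.

**Hyperbolic crosses in the uniform norm.** Kashin and Temlyakov showed that discretizing the uniform norm on a hyperbolic cross within a constant requires polynomial oversampling (see Dai et al., 2018). Temlyakov and Tikhonov (2016) showed that, at level $N$, a factor $N^{m-1}$ cannot be substantially reduced with polylogarithmic oversampling. This is the closest deterministic counterpart of our case $p=m$, and sums of bumps over a hyperbolic layer are standard test functions in that literature. Dai and Prymak (2026) construct norming sets from Smolyak-type combinations of de la Vallée Poussin operators. Our filters use the same classical building blocks. The new parts are the matching regret bounds for every $\varepsilon$ and the treatment of unequal smoothness, including the $\log\log n$ regime.

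## B Proofs of Section 3

### B.1 Proofs for kernel ridge regression

Write $d=d_{\rm eff}$, $\Lambda=\Lambda(\mathsf P_\tau)$ and $S(z)=1/(1+e^z)$. Note that $|S^{(m)}(z)|\lesssim_me^{-|z|}$.

**Proof of Theorem 3.1.** For $t\in\mathbb N_0^m$ let

$$E_t=\{x:\ 2^{-t_j-2}<|x_j|\le2^{-t_j-1}\text{ for all }j\}.$$

This set has measure at most $2^{-|t|}$. On it, $|G|\le|G_t|$, where $G_t(x)=G(x)\prod_j(e^{-2\pi i2^{t_j}x_j}-1)$.

The Fourier coefficients of $G_t$ are the mixed differences of $h$ with steps $2^{t_1},\dots,2^{t_m}$. They are bounded by $2^m$. They also form a sum of $2^{|t|}$ translates of $\Delta h$, so their $\ell^1$ norm is at most $2^{|t|}V(h)$. Cauchy–Schwarz and Parseval give

$$\int_{E_t}|G|\le2^{-|t|/2}\|G_t\|_2\le2^{m/2}\sqrt{V(h)}.\tag{1}$$

Let $J=\lceil\log_2(e+d)\rceil$. The sets $E_t$ with all $t_j<J$ cover the torus except for a set of measure at most $m2^{-J}$. Since $|G|\le d$, that set contributes at most $m$. Hence $\Lambda\le m+2^{m/2}J^m\sqrt{V(h)}$.

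For a monotone product we bound $V(h)$ by the unweighted version of a computation in MS. Write the eigenvalue of the $j$-th factor at frequency $\omega$ as $e^{-r_j(|\omega|)}$, where $r_j:\mathbb N_0\to[0,\infty]$ is nondecreasing. Then $h_\xi=S(\sum_jr_j(|\xi_j|)+\log\tau)$.

For $\xi\in\mathbb N_0^m$, the difference $\Delta h_\xi$ is the integral of $S^{(m)}(z_1+\dots+z_m+\log\tau)$ over the box $\prod_j[r_j(\xi_j),r_j(\xi_j+1))$. These boxes, which may be empty or unbounded, are disjoint. The other orthants contribute equally by symmetry, so

$$V(h)\lesssim_m\int_0^\infty z^{m-1}e^{-|z+\log\tau|}\,dz\lesssim_m\log^{m-1}(e+1/\tau).$$

Together with $d\le1/\tau$, this proves the second bound. ∎

**Proof of Theorem 3.2.**

*Part 1: the kernel.* For $\omega\in\mathbb Z$, let $\lambda(\omega)$ be the least $a\in\mathbb N_0$ with $2|\omega|+1\le3^a$. Give each factor the eigenvalues $c_03^{-s\lambda(\omega)}\asymp(1+|\omega|)^{-s}$, normalized to sum to one. Put $b=s\log3$, and define $T$ by $\tau=c_0^me^{-bT}$. Then $h_\xi=S(b(\sum_j\lambda(\xi_j)-T))$, and $T\asymp\log(1/\tau)$ for small $\tau$. Let

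$$\psi(z)=\sum_{a=0}^m(-1)^a\binom maS(b(z+a)),\qquad \psi_q=\psi(q-T).$$

We have $|\psi(z)|\lesssim e^{-b|z|}$, and $\psi(z)\sim(1-e^{-b})^me^{-bz}$ as $z\to+\infty$. Thus $\psi$ is bounded below by a positive constant on some fixed unit interval in $[0,\infty)$. For each $T$ there is therefore an integer $q_*\ge T$ with $\psi_{q_*}\gtrsim1$.

Telescoping in each coordinate gives $S(b(|v|-T))=\sum_{u\ge v}\psi_{|u|}$ for $v\in\mathbb N_0^m$. Also $\sum_{\lambda(\omega)\le a}e^{2\pi i\omega x}=\sin(3^a\pi x)/\sin(\pi x)$. Consequently

$$G(x)=\frac{F(x)}{\prod_j\sin(\pi x_j)},\qquad F(x)=\sum_{u\in\mathbb N_0^m}\psi_{|u|}\prod_j\sin(3^{u_j}\pi x_j).$$

The rearrangement is valid because $s>1$ implies $\sum_u|\psi_{|u|}|3^{|u|}<\infty$.

*Part 2: the Lebesgue constant.* Fix integers $2\le t_j\le T/(2m)$. Parametrize the box $B_t=\prod_j[2\cdot3^{-t_j},4\cdot3^{-t_j}]$ by $x_j=2\cdot3^{-t_j}z_j$, with $z\in[1,2]^m$. In this part, norms are taken with respect to $z$. Since $\sin(\pi x_j)\le\pi x_j$,

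$$\int_{B_t}|G|\ge(2\pi)^{-m}\|F\|_1,\qquad F=\sum_u\psi_{|u|}\prod_j\sin(2\pi3^{u_j-t_j}z_j).$$

For $I\subseteq[m]$, let $F_I$ collect the terms with $\{j:u_j\ge t_j\}=I$. The functions $\sin(2\pi3^az)$, $a\ge0$, are orthogonal on $[1,2]$. Keeping only the terms with $|u|=q_*$ and using $|t|\le T/2$, we get

$$\|F_{[m]}\|_2^2\ge2^{-m}\psi_{q_*}^2\binom{q_*-|t|+m-1}{m-1}\gtrsim T^{m-1}.$$

Split $F_{[m]}$ into $2^m$ pieces according to the signs of its frequencies. By uniqueness of ternary expansions, a vector has at most $2^m$ representations as an ordered sum of two frequencies of one piece $g$. Hence $\|g\|_4^4=\|g^2\|_2^2\le2^m\|g\|_2^4$, and so $\|F_{[m]}\|_4\lesssim\|F_{[m]}\|_2$. Hölder's inequality $\|\cdot\|_2^3\le\|\cdot\|_1\|\cdot\|_4^2$ now gives $\|F_{[m]}\|_1\gtrsim T^{(m-1)/2}$.

Next let $\emptyset\ne I\ne[m]$, and fix the indices $u_j<t_j$ for $j\notin I$. By orthogonality, the sum over the other indices has squared $L^2$ norm at most $\sum_{q\ge0}\psi_q^2(q+1)^{|I|-1}\lesssim T^{m-2}$. Each fixed factor is at most $4\pi3^{u_j-t_j}$ in absolute value, and these bounds have a bounded sum over $u_j<t_j$. Therefore $\|F_I\|_2\lesssim T^{(m-2)/2}$. Finally, the terms of $F_\emptyset$ have $|u|\le T/2$, so $\|F_\emptyset\|_\infty\lesssim e^{-bT/2}$.

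For large $T$ we conclude that $\int_{B_t}|G|\gtrsim T^{(m-1)/2}$. There are $\asymp T^m$ such boxes and they are disjoint, so $\Lambda\gtrsim T^{(3m-1)/2}$. Theorem 3.1 gives the reverse bound.

*Part 3: the target.* The region $|x_1|>1/16$ meets only the sets $E_t$ with $t_1\le2$. By (1) and the covering that follows it, the integral of $|G|$ over this region is $\mathcal O(T^{3(m-1)/2})=o(\Lambda)$.

Let $\chi$ be a continuous function with $|\chi|\le1$, supported in $\{|x_1|\le1/16\}$, that approximates $\operatorname{sign}G$ there in $L^1$. For small $\tau$ we can arrange that

$$G*\chi(0)\ge0.9\Lambda,\qquad|G*\chi(x)|\le0.1\Lambda\quad\text{if }|x_1|>1/8 .$$

Put $a=\varepsilon\Lambda/4$ and $f(x)=-a\cos(2\pi x_1)+\varepsilon\chi(x)$. If $c$ is small enough, then $f\in\mathcal F(\varepsilon)$ and $\Lambda\ge6$. We have $\mathsf P_\tau f(0)\ge2.6a$, while $\mathsf P_\tau f(x)\le1.4a$ for $|x_1|>1/8$.

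Let $\widehat f$ be the KRR fit. If $\|\widehat f-\mathsf P_\tau f\|_\infty\le a/2$, every maximizer of $\widehat f$ has $|x_1|\le1/8$. There $f\le-a/\sqrt2+\varepsilon\le0$, whereas $\max f\ge a$. It remains to show that this event has probability at least $1/2$.

*Part 4: finite samples.* Equip $\mathcal H$ with the inner product $\langle\cdot,\cdot\rangle_{L^2}+\tau\langle\cdot,\cdot\rangle_{\mathcal H}$, and denote its norm by $\|\cdot\|_\tau$. Evaluation at $x$ is represented by $\varphi_x=G(\cdot-x)$, and $\|\varphi_x\|_\tau^2=d$. The normal equations are

$$(I+Z)\widehat f=\frac1n\sum_ty_t\varphi_{x_t},\qquad Z=\frac1n\sum_t\varphi_{x_t}\otimes\varphi_{x_t}-\mathbb E[\varphi_{x_1}\otimes\varphi_{x_1}].$$

Since $\mathbb E[y_1\varphi_{x_1}]=\mathsf P_\tau f$, it follows that $(I+Z)(\widehat f-\mathsf P_\tau f)=\zeta$, where $\zeta$ is the centered average of the vectors $(y_t-\mathsf P_\tau f(x_t))\varphi_{x_t}$. By independence and $\|f-\mathsf P_\tau f\|_2\le\|f\|_2\le2$,

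$$\mathbb E\|Z\|_{\rm HS}^2\le d^2/n,\qquad\mathbb E\|\zeta\|_\tau^2\le5d/n .$$

By Markov's inequality, with probability at least $1/2$ we have both $\|Z\|\le2d/\sqrt n\le1/2$ and $\|\zeta\|_\tau\le2\sqrt{5d/n}$. On that event,

$$\|\widehat f-\mathsf P_\tau f\|_\infty\le2\sqrt d\,\|\zeta\|_\tau\le9d/\sqrt n\le a/2 .$$

The expected regret is thus at least $a/2=\varepsilon\Lambda/8$. ∎

**Proof of Proposition 3.3.** We use the classical theorem of Il'in and Babenko (see Liflyand, 2006): for $m\ge2$,

$$\Big\|\sum_{\|\xi\|_2\le R}e^{2\pi i\xi\cdot x}\Big\|_1\asymp R^{(m-1)/2}\qquad(R\to\infty).$$

Write $\tau=c_0e^{-\beta R^2}$. Then $|h_\xi-\mathbf 1\{\|\xi\|_2\le R\}|\le\exp(-\beta\,|\|\xi\|_2^2-R^2|)$. Fixing $m-2$ coordinates and applying the divisor bound to sums of two squares shows that $\mathcal O((1+q)^{m/2-3/4})$ lattice points have $\|\xi\|_2^2=q$.

The difference between $h$ and the indicator of the ball therefore has $\ell^1$ norm $\mathcal O(R^{m-3/2})$ and $\ell^2$ norm $o(R^{(m-1)/2})$. The first estimate gives $d\asymp R^m$. The second, with Parseval, gives $\Lambda\asymp R^{(m-1)/2}$. ∎

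### B.2 Proofs of the upper bounds

The function $\Phi$ is nondecreasing and satisfies

$$\Phi(az)\le a^m\Phi(z)\qquad(a\ge1,\ z\ge0).\tag{2}$$

Let $\Gamma_\tau=\{\xi:\mu_\xi>\tau\}$. A *filter of size $M\ge1$* for $\Gamma_\tau$ is a real trigonometric polynomial $W$ with at most $M$ frequencies and degree at most $M$ in each variable, such that $0\le\widehat W\le1$ and $\widehat W=1$ on $\Gamma_\tau$.

**Lemma B.1 (Filters).**

(a) If $k$ is monotone, there is a filter of size $\lesssim_m1+|\Gamma_\tau|$ with $\|W\|_1\lesssim_m\log^{m-1}(e+|\Gamma_\tau|)$.

(b) Let $k$ be of tensor Matérn type, $\tau\le1/2$ and $L=\log(1/\tau)$. For each integer $\ell\ge1$ there is a filter of size $M_\ell=2^{C\ell}\tau^{-1/s}L^{p-1}$ with $\|W\|_1\lesssim\Phi(L/\ell)$. The constant $C\ge1$ depends only on $k$.

*Proof.* For $a\ge0$ and $\omega\in\mathbb Z$, let $v_a(\omega)=\min\{1,(2-2^{1-a}|\omega|)_+\}$, and let $v_{-1}=0$. The polynomial with coefficients $v_a$ has $L^1$ norm at most $3$. Indeed, it is the constant $1$ for $a=0$, and twice one Fejér kernel minus another for $a\ge1$.

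The functions $w_u(\xi)=\prod_j(v_{u_j}-v_{u_j-1})(\xi_j)$, $u\in\mathbb N_0^m$, are nonnegative and sum to one. Moreover,

$$w_u(\xi)\ne0\quad\Longrightarrow\quad2^{u_j-2}\le1+|\xi_j|\le2^{u_j}\ \text{ for all }j .$$

Let $\mathcal L_0$ be the finite set of $u$ for which $w_u$ does not vanish identically on $\Gamma_\tau$. Partition the space $\mathbb N_0^{m-1}$ of coordinates $2,\dots,m$ into cubes. For each cube $Q$ such that $\mathcal L_0$ meets $\mathbb N_0\times Q$, form the *column* $\{0,\dots,b_Q\}\times Q$, where $b_Q$ is the largest first coordinate in that intersection.

Let $\mathcal L\supseteq\mathcal L_0$ be the union of the columns, and set $\widehat W=\sum_{u\in\mathcal L}w_u$. Then $0\le\widehat W\le1$, and $\widehat W=1$ on $\Gamma_\tau$. The sum over one column telescopes in each coordinate, so

$$\|W\|_1\le6^m\cdot(\text{number of columns}).$$

(a) If $\Gamma_\tau$ is empty, take $W=0$. Otherwise use cubes of side one. Monotonicity gives $1+|\xi_j|\le|\Gamma_\tau|$ on $\Gamma_\tau$, so there are at most $(3+\log_2|\Gamma_\tau|)^{m-1}$ columns. If $\widehat W(\xi)\ne0$, then some $\xi'\in\Gamma_\tau$ satisfies $|\xi_j|<4(1+|\xi'_j|)$ for all $j$. Hence $(\lfloor|\xi_j|/4\rfloor)_j\in\Gamma_\tau$, and $W$ has size $8^m|\Gamma_\tau|$.

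(b) Write $u=(u',u'')$, where $u'$ consists of the first $p$ coordinates. Define $\eta>0$ by $1+2\eta=s_{p+1}/s$. If $p=m$, take $\eta=1$ and read all norms of $u''$ as zero. Every $u\in\mathcal L_0$ satisfies

$$|u'|+(1+2\eta)|u''|\le N:=s^{-1}\log_2(1/\tau)+C_0$$

for a constant $C_0\ge1$.

Fix an integer $K\ge m(1+\eta)/\eta$. Let shell $0$ be $\{\|u''\|_\infty<2K\ell\}$. For $a\ge1$, let shell $a$ be $\{K2^a\ell\le\|u''\|_\infty<2K2^a\ell\}$. Tile shell $a$ by grid cubes of side $2^a\ell$.

Shell $a$ carries at most $(2K)^{m-p}(1+N/(2^a\ell))^{p-1}$ columns. It carries none if $a\ge1$ and $2^a\ell>N$. Summing over $a$ gives $\mathcal O((1+N/\ell)^{p-1})$ columns if $p\ge2$, and $\mathcal O(\log(e+N/\ell))$ if $p=1<m$. For $m=1$ there is at most one column. This proves the bound on $\|W\|_1$.

If $u\in\mathcal L$ lies over shell $a$, its column contains some $\tilde u\in\mathcal L_0$ with $u_j\le\tilde u_j+2^a\ell$ for all $j$. Thus

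$$|u'|+(1+\eta)|u''|\le N-\eta|\tilde u''|+m(1+\eta)2^a\ell\le N':=N+m(1+\eta)\ell .$$

For $a\ge1$, the last step uses $|\tilde u''|\ge K2^a\ell$. The degree and the number of frequencies are therefore at most

$$2^m\sum_{u\in\mathcal L}2^{|u|}\lesssim2^{N'}(N')^{p-1}\sum_{u''}2^{-\eta|u''|}\lesssim2^{N'}(N')^{p-1}.$$

This is at most $M_\ell$ when $C$ is large enough. ∎

Part (b) with $\ell=1$ gives $|\Gamma_t|\lesssim t^{-1/s}\log^{p-1}(1/t)$ for $t\le1/2$. Hence kernels of tensor Matérn type satisfy, for $\tau\le1/2$,

$$\max\Big\{\tau d_{\rm eff},\ \sum_{\xi\notin\Gamma_\tau}\mu_\xi\Big\}\le\sum_\xi\min\{\mu_\xi,\tau\}=\int_0^\tau|\Gamma_t|\,dt\lesssim\tau^{1-1/s}\log^{p-1}(1/\tau).\tag{3}$$

**Lemma B.2 (Estimation).** Let $W$ be a filter of size $M$ for $\Gamma_\tau$, with $n\ge3$ and $M\log n\le n$. Put $\widehat f_W(x)=\frac1n\sum_ty_tW(x-x_t)$. For offline data and $f\in\mathcal F(\varepsilon)$, with probability at least $1-n^{-2}$,

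$$\|\widehat f_W-f\|_\infty\le C_m\sqrt{\frac{M\log n}n}+\Big(\sum_{\xi\notin\Gamma_\tau}\mu_\xi\Big)^{1/2}+(1+\|W\|_1)\varepsilon .$$

*Proof.* The mean of $\widehat f_W$ is $W*f$. Cauchy–Schwarz in the Fourier domain bounds $\|W*f_\star-f_\star\|_\infty$ by the second term. The bias due to $f-f_\star$ is at most the third term.

We have $\|W\|_2^2\le M$, $\|W\|_\infty\le M$ and $|f|\le2$. Thus $\mathbb E|y_1W(x-x_1)|^q\le C^qq!\,M^{q-1}$ for $q\ge2$, with an absolute constant $C$. By Bernstein's concentration inequality, the deviation at a fixed $x$ is $\mathcal O(\sqrt{Mz/n}+Mz/n)$ with probability at least $1-2e^{-z}$.

The deviation $\widehat f_W-W*f$ has degree at most $M$ in each variable. Its partial derivatives are therefore bounded by $2\pi M$ times its uniform norm. So that norm is at most twice the largest absolute value on a grid of $(8m\lceil M\rceil)^m$ points. A union bound, with $z$ a multiple of $\log n$ depending only on $m$, finishes the proof. ∎

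In the next two proofs, $\tau=(\log n)/n$ and the algorithm recommends a maximizer of an estimate of $f$. The regret is at most twice the uniform error of the estimate, and it never exceeds $4$.

**Proof of Theorem 3.4.** We have $|\Gamma_\tau|\le2d_{\rm eff}$ and $\sum_{\xi\notin\Gamma_\tau}\mu_\xi\le2\tau d_{\rm eff}$. Apply Lemma B.2 to the filter of Lemma B.1(a). The failure event contributes at most $4n^{-2}$. If the condition $M\log n\le n$ fails, then $d_n\log n/n\gtrsim_m1$ and the claim is trivial. ∎

**Proof of the upper bound in Theorem 3.5.** Let $\mathcal I=\{\ell\ge1:M_\ell\log n\le n\}$. For large $n$ this set is nonempty and has at most $n$ elements. Let $\widehat f_\ell$ be the estimate built from the filter of Lemma B.1(b). By Lemma B.2 and (3), with probability at least $1-1/n$,

$$\|\widehat f_\ell-f\|_\infty\le\sigma_\ell+a_\ell\varepsilon\quad\text{for all }\ell\in\mathcal I,$$

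where $\sigma_\ell=C'2^{C\ell}\rho_n$ and $a_\ell=C'\Phi(\log n/\ell)$ for a constant $C'$.

Let $\widehat\varepsilon\ge0$ be the least number such that

$$\|\widehat f_\ell-\widehat f_{\ell'}\|_\infty\le\sigma_\ell+\sigma_{\ell'}+(a_\ell+a_{\ell'})\widehat\varepsilon\quad\text{for all }\ell,\ell'\in\mathcal I,$$

and set $\widehat f=\min_{\ell\in\mathcal I}(\widehat f_\ell+\sigma_\ell+a_\ell\widehat\varepsilon)$. Then $\|\widehat f-\widehat f_\ell\|_\infty\le\sigma_\ell+a_\ell\widehat\varepsilon$ for every $\ell\in\mathcal I$. On the event above, $\widehat\varepsilon\le\varepsilon$, so $\|\widehat f-f\|_\infty\le2(\sigma_\ell+a_\ell\varepsilon)$. The failure event contributes $4/n\lesssim\rho_n$. Maximizing $\widehat f$ therefore gives

$$r_n^{\mathscr A}(f)\lesssim2^{C\ell}\rho_n+\varepsilon\,\Phi(\log n/\ell)\qquad\text{for every integer }\ell\ge1 .\tag{4}$$

For $\ell\notin\mathcal I$ this holds trivially, because then $2^{C\ell}\rho_n\gtrsim1$.

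Put $Y=\varepsilon\Phi(\log n)/\rho_n$ and $\ell_*=\log(e+Y)$, and take $\ell=\lceil\ell_*/(2C)\rceil$. By (2), the second term of (4) is $\mathcal O(\varepsilon\Phi(\log n/\ell_*))$. Using (2) again, the first term satisfies

$$2^{C\ell}\rho_n\lesssim\rho_n\sqrt{e+Y}\lesssim\rho_n(1+Y/\ell_*^m)\le\rho_n+\varepsilon\Phi(\log n/\ell_*).$$

This is the claimed bound. ∎

### B.3 Proofs of the lower bounds

**Lemma B.3 (Stacked bumps).** Let $k$ be of tensor Matérn type. There is $c_1>0$ with the following property. Let $N\ge1$ and $0\le\ell\le c_1N$ be integers, with $\ell=0$ if $m=1$. Then there are a smooth $g\ge0$ with maximum $H$ and a threshold $\theta\in[0,H/2]$ such that:

1. $H\gtrsim N^{p-1}$ and $\|g\|_1\le H2^{-N/2}$;
2. $\theta=0$ if $\ell=0$, and $H/\theta\gtrsim\Phi(N/\ell)$ if $\ell\ge1$;
3. $\|g\|_{\mathcal H}^2\lesssim H2^{(s-1)N}$;
4. $\|(g-\theta)_+\|_2^2\lesssim H2^{-N-\ell/2}$.

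*Proof.* Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$, with $\phi(0)=1$. The bump $\phi_u(x)=\prod_j\phi(2^{u_j}x_j)$ is supported in the box $Q_u=\{x:|x_j|\le2^{-u_j-1}\text{ for all }j\}$, which has measure $2^{-|u|}$. We take $g=\sum_{u\in U}\phi_u$, so that $H=g(0)=|U|$. Every $u\in U$ will satisfy

$$|u|\ge N/2,\qquad\sum_j(s_j-1)u_j\le(s-1)N.\tag{5}$$

The first condition gives the bound on $\|g\|_1$.

For property 3, note that $\widehat\phi$ is bounded and decays rapidly. For integers $0\le a\le b$, this gives

$$\sum_{\omega\in\mathbb Z}(1+|\omega|)^{s_j}2^{-a-b}|\widehat\phi(2^{-a}\omega)\widehat\phi(2^{-b}\omega)|\lesssim2^{s_ja-b}=2^{(s_j-1)\frac{a+b}2}\,2^{-(s_j+1)\frac{b-a}2}.$$

Multiplying over the coordinates and using (5), we get $|\langle\phi_u,\phi_v\rangle_{\mathcal H}|\lesssim2^{(s-1)N}2^{-\|u-v\|_1}$ for $u,v\in U$. Summing over $u$ and $v$ proves property 3. It remains to choose $U$ and $\theta$.

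*Case 1: $p\ge2$ or $\ell=0$.* Let $U$ consist of all $u$ with $u_1+\dots+u_p=N$ and $u_j=0$ for $j>p$. Then (5) holds and $H=\binom{N+p-1}{p-1}$. Take $\theta=\ell^{p-1}$ if $\ell\ge1$, and $\theta=0$ otherwise. For small $c_1$, we have $\theta\le H/2$ and properties 1 and 2 hold.

For uniform $x$, let $a_j$ be the largest integer with $|x_j|\le2^{-a_j-1}$. These variables are independent, and $\mathbb P(a_j=a)=2^{-a-1}$ for $a\ge0$. Put $X=a_1+\dots+a_p-N$. If $u\in U$ and $x\in Q_u$, then $(a_j-u_j)_{j\le p}$ is a nonnegative integer vector with sum $X$. Thus $g(x)=0$ when $X<0$, and $g(x)\le(X+1)^{p-1}$ otherwise. In particular, $g(x)>\theta$ forces $X\ge\ell$. For $q\ge0$,

$$\mathbb P(X=q)=\binom{N+q+p-1}{p-1}2^{-N-q-p}\le H(q+1)^{p-1}2^{-N-q}.$$

Therefore

$$\|(g-\theta)_+\|_2^2\le H2^{-N}\sum_{q\ge\ell}(q+1)^{3p-3}2^{-q}\lesssim H2^{-N-\ell/2}.$$

*Case 2: $p=1<m$ and $\ell\ge1$.* Fix an integer $\beta\ge(s_2-1)/(s-1)$, and let $z_q=\ell(\beta+1)^q$. Let $U$ consist of the vectors

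$$u^q=(N-\beta z_q,\ z_q,\ 0,\dots,0),\qquad q\ge0,\quad\beta z_q\le N/2 .$$

Then (5) holds. For small $c_1$, we have $H\ge2$ and $H\asymp\log(e+N/\ell)$. Taking $\theta=1$ gives properties 1 and 2.

As $q$ increases, $Q_{u^q}$ widens in the first coordinate and narrows in the second. The indices $q$ with $x\in Q_{u^q}$ therefore form an interval, and

$$(g-1)_+\le\sum_{q=0}^{H-2}\mathbf 1_{Q_{u^q}\cap Q_{u^{q+1}}}.$$

The $q$-th intersection has measure $2^{-(N-\beta z_q)-z_{q+1}}=2^{-N-z_q}$. Since $z_q\ge\ell+q$, the triangle inequality gives $\|(g-1)_+\|_2\lesssim2^{-(N+\ell)/2}$. This proves property 4. ∎

**Lemma B.4 (Finding a translate).** Let $f_0\ge0$ be continuous and nonzero. Let $\delta$ be the measure of $\{f_0>\|f_0\|_\infty/2\}$, and assume $\delta\le1/16$. An algorithm has simple regret at least $\|f_0\|_\infty/4$ on some translate of $f_0$ in either of these cases:

- the algorithm is offline and $n\|f_0\|_2^2\le\frac12\log(1/\delta)$;
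- the algorithm is online and $n\|f_0\|_2^2\le\frac14$.

*Proof.* Draw $z$ uniformly from $\mathbb T^m$. Let $\mathbb P$ be the joint law of $z$, the data and $\widehat x$ when the target is $f_0(\cdot-z)$. Let $\mathbb Q$ be their joint law when the target is zero. Under $\mathbb Q$, the shift $z$ is independent of everything else. So the event $E=\{f_0(\widehat x-z)>\|f_0\|_\infty/2\}$ has $\mathbb Q(E)=\delta$. It suffices to show that $\mathbb P(E)\le1/2$.

In the offline case, data processing gives

$$\mathbb P(E)\log(1/\delta)-\log2\le\mathrm{KL}(\mathbb P\|\mathbb Q)=n\|f_0\|_2^2/2,$$

so $\mathbb P(E)\le\frac14+\frac14$. In the online case, the chain rule and the independence of $z$ give

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\tfrac12\sum_t\mathbb E_{\mathbb Q}f_0(x_t-z)^2=n\|f_0\|_2^2/2 .$$

Pinsker's inequality then yields $\mathbb P(E)\le\delta+\frac14$. ∎

**Proposition B.5.** Let $k$ be of tensor Matérn type and put $c_s=(s-1)/(4s)$. Let $\rho=\rho_n$ in the offline case, and $\rho=n^{-(s-1)/(2s)}$ in the online case. For large $n$ and all $\varepsilon\in[0,1]$, every algorithm has worst-case simple regret at least $\varepsilon/4$ on $\mathcal F(\varepsilon)$. Moreover, for every integer $\ell\ge1$,

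$$\sup_{f\in\mathcal F(\varepsilon)}r_n^{\mathscr A}(f)\gtrsim\rho+\min\{2^{c_s\ell}\rho,\ \varepsilon\,\Phi(\log n/\ell)\}.\tag{6}$$

*Proof.* For $\varepsilon>0$, applying Lemma B.4 to a sufficiently narrow bump of height $\varepsilon$ gives the bound $\varepsilon/4$. This accounts for the second term of (6) when $m=1$. It also does so when $\ell>c_2\log n$ for a fixed $c_2>0$, since $\Phi(\log n/\ell)$ is then bounded.

Now let $0\le\ell\le c_2\log n$, with $\ell=0$ if $m=1$. Put $n'=n/\log n$ in the offline case and $n'=n$ in the online case. Let

$$N=\big\lceil(\log_2n'-\ell/2)/s\big\rceil .$$

For small $c_2$ and large $n$, we have $N\asymp\log n$ and $\ell\le c_1N$. Take $g,H,\theta$ from Lemma B.3. With the convention $\varepsilon/0=\infty$, set

$$\alpha=\min\{c_3H^{-1/2}2^{-(s-1)N/2},\ \varepsilon/\theta\},\qquad f_0=\alpha(g-\theta)_+ .$$

For a small constant $c_3$, property 3 gives $\|\alpha g\|_{\mathcal H}\le1$. Also $\|f_0-\alpha g\|_\infty\le\alpha\theta\le\varepsilon$. All translates of $f_0$ therefore lie in $\mathcal F(\varepsilon)$. By property 4,

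$$n\|f_0\|_2^2\lesssim c_3^2\,n\,2^{-sN-\ell/2}\le c_3^2\,n/n'.$$

Wherever $f_0>\|f_0\|_\infty/2$, we have $g>H/2$. Markov's inequality and property 1 give $\delta\le2^{1-N/2}$, so $\log(1/\delta)\gtrsim\log n$. After decreasing $c_3$ if necessary, Lemma B.4 applies in both cases.

The regret is thus at least $\alpha(H-\theta)/4\ge\alpha H/8$. Finally,

$$H^{1/2}2^{-(s-1)N/2}\gtrsim(\log n)^{\frac{p-1}2}(n')^{-\frac{s-1}{2s}}2^{c_s\ell}\ge2^{c_s\ell}\rho ,$$

and $\varepsilon H/\theta\gtrsim\varepsilon\Phi(\log n/\ell)$ for $\ell\ge1$, by property 2 and (2). The choice $\ell=0$ gives the first term of (6), and $\ell\ge1$ gives the second. ∎

**Proof of the lower bound in Theorem 3.5.** With $Y$ and $\ell_*$ as before, take $\ell=\lceil2\ell_*/c_s\rceil$ in (6). Then $2^{c_s\ell}\rho_n\ge Y\rho_n=\varepsilon\Phi(\log n)$. The minimum in (6) therefore equals $\varepsilon\Phi(\log n/\ell)$, which is $\gtrsim\varepsilon\Phi(\log n/\ell_*)$ by (2). ∎

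**Proof of Corollary 3.6.** For the upper bound, choose the largest $\ell$ for which the first term of (4), including its implicit constant, is at most $D\rho_n$. If $D_0$ is large, this $\ell$ exists and $\ell\asymp\log D$. Now apply (2).

For the lower bound, write $\rho=\rho_n$ and let $2\le D\le1/(8\rho)$. Suppose the minimax regret is at most $D\rho+A\varepsilon$ for every $\varepsilon\in[0,1]$. At $\varepsilon=1$, the bound $\varepsilon/4$ gives $A\ge1/8$. We may therefore take $\varepsilon=D\rho/A\le1$ in (6). For a constant $c>0$ and all $\ell\ge1$, this yields

$$2D\ge c\min\{2^{c_s\ell},\ D\,\Phi(\log n/\ell)/A\}.$$

Choose $\ell\asymp\log D$ with $c\,2^{c_s\ell}>2D$. Then $A\ge\frac c2\Phi(\log n/\ell)\gtrsim\Phi(\log n/\log D)$. ∎

## C Proofs of Section 4

**Proof of Theorem 4.1.** The lower-bound argument for Corollary 3.6 uses only Proposition B.5 and the condition $2\le D\le1/(8\rho)$. It applies unchanged to online algorithms, with $\rho=n^{-(s-1)/(2s)}$. ∎

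**Proof of Corollary 4.2.** Following Vakili et al. (2021), split the kernel matrix according to whether a frequency belongs to $\Gamma_{1/n}$. The first part has rank at most $|\Gamma_{1/n}|$ and eigenvalues at most $n$. The second has trace $n\sum_{\xi\notin\Gamma_{1/n}}\mu_\xi$. Since $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, Lemma B.1(b) and (3) give

$$2\gamma_n\le|\Gamma_{1/n}|\log(1+n)+n\sum_{\xi\notin\Gamma_{1/n}}\mu_\xi\lesssim n^{1/s}\log^pn .$$

Recommending one of the $n$ queries uniformly at random yields simple regret $R_n^{\mathscr A}(f)/n$. For large $n$, the hypothesis of Theorem 4.1 therefore holds with $D=(\log n)^{C+p}$. Hence $A\gtrsim\Phi(\log n/\log\log n)$, which is the claim. ∎
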